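# Under Randomized ETH, a One-Time Lottery Has the Best Polynomial-Time Approximation Ratio for Fair Weakly Coupled MDPs with an Exogenous Major State

Claude

*Autonomous unpublished manuscript*

## Abstract

For classical weakly coupled Markov decision processes, a linear program gives policies that become optimal as the population grows. We determine how much of this survives when the participants share an exogenous major state, in the fair major-minor model of Tu, Adulyasak and Delage. Suppose that rewards are nonnegative, idling is free, and the budgets always cover a fixed fraction $\alpha$ of the $N$ participants. A one-time lottery serves $\lfloor\alpha N\rfloor$ random participants forever and abandons the others. It earns a fraction $\alpha-1/N$ of the optimal welfare for every monotone, concave, permutation-invariant, normalized fairness measure. We prove that, under the randomized Exponential Time Hypothesis (ETH), no planner guarantees $\alpha+\varepsilon$ in time polynomial in the model size, the effective horizon and $N$. This holds for large populations of identical two-action participants whose only source of randomness is one shared fair coin per period. We also prove, with no complexity assumption, that the same threshold applies to policies in which participants act on local memories with polynomially many states.

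## 1 Introduction

Weakly coupled Markov decision processes (WCMDPs) describe many small systems that compete for shared resources (Hawkins, 2003; Adelman and Mersereau, 2008). Solving them exactly is intractable (Papadimitriou and Tsitsiklis, 1999), but large populations help. The resource constraints can then be imposed in expectation, and a small linear program gives a nearly optimal policy.

In many applications the participants also share an environment, such as demand or weather. Tu, Adulyasak and Delage (2026) model it as a major sub-MDP and add a fairness objective. They call the result a major-minor WCMDP (M2WCMDP). For identical participants, they reduce the fair problem to a utilitarian problem on state counts. They then solve the count problem by deep reinforcement learning, without a performance guarantee.

This leaves open the question that motivates their reduction: what welfare can a scalable method guarantee? A common shock does not average out over the population. Asymptotically optimal policies still exist, but they come from relaxations indexed by the whole history of the shock (Brown and Zhang, 2022).

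Our first contribution answers this question exactly when the major state is exogenous. Assume nonnegative rewards, a free idle action, and budgets that cover a fixed fraction $\alpha$ of the population. Under randomized ETH, the best polynomial-time ratio for large populations is $\alpha$, and a one-time lottery attains it. The lottery needs no symmetry, while the lower bound uses identical participants. Symmetry and count aggregation therefore do not improve the worst-case ratio, and neither can a better action sampler.

The lower bound survives extra capacity. Take an instance in which serving 1% of the population per period suffices to give everyone almost the maximum return, on every sample path. Under the same hypothesis, an efficient planner that may serve 90% per period cannot guarantee 91% of that welfare. For realized max-min welfare, no positive constant ratio is possible.

Our second contribution needs no complexity assumption. In many policies built from decompositions, each participant proposes an action from a small table, and a coordinator intervenes when the proposals exceed the budget. We show that such policies cannot guarantee more than $\alpha$ either, even with an omniscient coordinator.

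Both lower bounds come from one construction, in which the population stores more of the common history than any participant can and uses the budget constraint to audit the planner. The bounds are worst-case, and the instances have long effective horizons.

*Paper structure.* Section 2 defines the model. Section 3 states the results, Section 4 gives the construction, and Section 5 concludes. The electronic companions review earlier work and contain the proofs.

## 2 Fair Weakly Coupled MDPs with an Exogenous Major State

Section 2.1 describes the systems, Section 2.2 defines the objective and the computational problem, and Section 2.3 gives two examples.

**Notation.** We write $[N]=\{1,\dots,N\}$. The all-ones vector is $\mathbf 1$, and $\bar v$ is the mean of the entries of $\mathbf v$. The field with $q$ elements is $\mathbb F_q$.

### 2.1 Model Formulation

Time is indexed by $t=0,1,\dots$, and all state and action sets are finite. The system has a major state $s^0_t$ and participant states $s^1_t,\dots,s^N_t$. Each participant has $S$ states. After observing all states, the planner chooses actions that satisfy

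$$\sum_{n=1}^N d_k(a^n_t\mid s^n_t)\le b_k(s^0_t),\qquad k\in[K].$$

Participant $n$ earns $r^n(s^0_t,s^n_t,a^n_t)$ and moves according to a kernel $p^n(\cdot\mid s^0_t,s^n_t,a^n_t)$. Initial states are independent. All transitions are independent given the current states and actions. The system is *symmetric* if the participants have the same kernel, reward and initial distribution.

**Definition 1 (Exogenous M2WCMDP with share $\alpha$).** An M2WCMDP belongs to this class if:

1. **(Exogenous major state)** The process $s^0_t$ is an uncontrolled Markov chain, and the major sub-MDP has no reward of its own.
2. **(Nonnegative rewards and free idling)** Rewards lie in $[0,1]$, and some action consumes no resource in any state.
3. **(Guaranteed share)** We have $0\le d_k\le1$ and $b_k(s^0)\ge\alpha N$ for all $k$ and $s^0$.

This is a subclass of the model of Tu et al. (2026), so our lower bounds also apply to their full model.

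### 2.2 Fair Optimization Problem

Policies may be randomized and history-dependent. For a discount factor $\gamma<1$, define the normalized return and value of participant $n$ by

$$R^n=(1-\gamma)\sum_{t\ge0}\gamma^t r^n(s^0_t,s^n_t,a^n_t),\qquad V^n(\pi)=\mathbb E_\pi[R^n].$$

Stationary randomized policies achieve the same value vectors $\mathbf V(\pi)$ (Puterman, 2005, Theorems 5.5.1 and 6.9.1).

**Definition 2 (Fairness measure; Tu et al., 2026).** A fairness measure is a monotone, concave, permutation-invariant function $\rho:[0,1]^N\to\mathbb R$ with $\rho[c\mathbf 1]=c$ for all $c\in[0,1]$.

Examples are the mean, the minimum and the generalized Gini functions. Averaging over permutations gives

$$\min_n v_n\le\rho[\mathbf v]\le\bar v. \tag{1}$$

We fix one measure for each $N$ and write $\mathrm{OPT}_\rho=\sup_\pi\rho[\mathbf V(\pi)]$.

The *size* $L$ of an instance is the length of its explicit tables, plus $N$, plus the effective horizon $\lceil1/(1-\gamma)\rceil$. A *planner* is a randomized algorithm that reads an instance and then chooses feasible actions online. It has *running time* $\tau(L)$ if its preprocessing and each decision take at most $\tau(L)$ steps. Training on a simulator counts as preprocessing. It has *ratio* $\theta$ if its policy satisfies $\rho[\mathbf V(\pi)]\ge\theta\,\mathrm{OPT}_\rho$ on every instance considered.

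We use ETH (Impagliazzo and Paturi, 2001) through the following consequence. It follows from the sparsification lemma (Impagliazzo et al., 2001) and the occurrence reduction of Tovey (1984).

**Assumption 1 (ETH).** No deterministic algorithm decides in time $2^{o(\ell)}$ the satisfiability of CNF formulas with $\ell$ literal occurrences in which each variable occurs at most three times. *Randomized ETH* makes the same assertion for bounded-error randomized algorithms.

### 2.3 Two Illustrative Examples

**Example 1 (No major state).** Consider a symmetric system with a single major state, and let $T=\lceil\ln(1/\varepsilon)/(1-\gamma)\rceil$. Imposing the budgets in expectation for $T$ periods gives a linear program of polynomial size.

Idle each participant with probability $\varepsilon$, and let the others follow the program's solution independently. By Hoeffding's inequality, some budget is exceeded with probability at most $KTe^{-2\varepsilon^2\alpha^2N}$. If that is about to happen, idle everyone. This standard policy loses only $O(\varepsilon)$ in welfare once $N\ge\ln(KT/\varepsilon)/(\varepsilon\alpha)^2$. $\square$

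**Example 2 (Coin-driven restless bandit).** The major states are independent fair bits. The participants are identical and start in the same state. In each period a participant is either *served* or *idle*, and at most $\alpha N$ participants may be served. A participant's next state is a deterministic function of its state, its action and the coin. Rewards do not depend on the coin. This is the model of Whittle (1988) with an inequality budget and one shared random bit per period. $\square$

## 3 The Approximation Threshold

Section 3.1 records the guarantee of the lottery. Section 3.2 shows that efficient planners cannot improve on it, and Section 3.3 treats local policies.

### 3.1 The One-Time Lottery

At time zero, draw $\lfloor\alpha N\rfloor$ winners uniformly at random. Each winner follows the policy that would be optimal for it without resource constraints. Everyone else idles forever.

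**Lemma 1 (Lottery guarantee).** *On every exogenous M2WCMDP with share $\alpha$, symmetric or not, the lottery is feasible and runs in polynomial time. For every fairness measure, its ratio is at least $\lfloor\alpha N\rfloor/N\ge\alpha-1/N$.*

The proof is elementary and appears in B.1.

### 3.2 Optimality of the Lottery

The lottery never passes a winner's unused capacity to anyone else. Our main result shows that, in the worst case, such capacity cannot be reused efficiently. Call a running time *fast* if it is

$$L^{o(\log L/(\log\log L)^2)}.$$

Every polynomial running time is fast.

**Theorem 1 (Gap theorem).** *Fix rationals $0<\alpha\le\beta<1$, a number $0<\varepsilon<(1-\beta)/2$, and an integer $c\ge1$. Under ETH, no fast deterministic algorithm distinguishes the following cases for coin-driven restless bandits with $N\ge(S/(1-\gamma))^c$:*

1. *With budget $\alpha N$, some policy gives $R^n\ge1-\varepsilon$ to every participant on every sample path.*
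2. *With budget $\beta N$, every policy has mean value $\bar V(\pi)\le\beta+\varepsilon$.*

The condition on $N$ places these instances in the large-population regime. Without the coin, the linear program of Example 1 would separate the two cases.

**Corollary 1 (Exact threshold).** *Assume randomized ETH. Fix a rational $\alpha\in(0,1)$, any $\varepsilon>0$, an integer $c\ge1$, and any fairness measures.*

1. *No fast planner has ratio $\alpha+\varepsilon$ on exogenous M2WCMDPs with share $\alpha$. This holds even for coin-driven restless bandits with $N\ge(S/(1-\gamma))^c$.*
2. *For any rational $\beta\in[\alpha,1)$, no fast planner with budget $\beta N$ guarantees, on these bandits, $\beta+\varepsilon$ times the optimal welfare under budget $\alpha N$.*

Together with Lemma 1, this shows that the best polynomial-time ratio for large populations is exactly $\alpha$.

The lottery is fair only in expectation. One may prefer to evaluate realized returns (Fan et al., 2023). For the minimum, this removes every constant guarantee.

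**Corollary 2 (Realized fairness).** *Assume randomized ETH, and fix a rational $\alpha\in(0,1)$ and $\theta>0$. No fast planner guarantees a fraction $\theta$ of the optimal value of $\mathbb E[\min_nR^n]$ on coin-driven restless bandits with budget $\alpha N$.*

One might also hope that a small policy network always exists, even if it is hard to train. That would have an unexpected consequence.

**Corollary 3 (Small policies).** *Fix a rational $\alpha\in(0,1)$ and $\varepsilon>0$. Suppose that every coin-driven restless bandit with budget $\alpha N$ has a policy of ratio $\alpha+\varepsilon$ whose decisions and memory updates are computed by a randomized circuit of size $L^{O(1)}$. Then unsatisfiability of the formulas in Assumption 1 has Merlin–Arthur proofs verifiable in time $2^{O(\sqrt\ell\log\ell)}$.*

The Merlin–Arthur protocols that we know for this problem take exponential time (Williams, 2016). Theorem 1 and its corollaries are proved in B.2 and B.3.

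### 3.3 Local Policies

**Definition 3 (Local policy).** A local policy with $M$ memory states draws a seed $\omega$ at time zero, independently of the system. It gives each participant a memory $\mu^n_t\in[M]$, initially 1. The participant's proposed action and next memory are arbitrary functions of $(n,t,\omega,s^0_t,s^n_t,\mu^n_t)$. Jointly feasible proposals are executed. Otherwise, a coordinator who knows the entire history chooses any feasible joint action and may overwrite the memories.

The lottery is local with $M=1$. Index rules that serve participants with positive index, in order of priority, are local too. Their indices may depend on any $M$-state summary of the major history that is updated online.

**Theorem 2 (Unconditional threshold for local policies).** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. There are $\delta>0$ and symmetric exogenous M2WCMDPs with share $\alpha$, a fair coin as major state, and arbitrarily large $S$, such that for every $N\ge S$:*

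1. *A stationary count policy, computable in polynomial time, gives $R^n\ge1-\varepsilon$ to every participant on every sample path.*
2. *Every local policy with $M\le S^{\delta\log S/\log\log S}$ has $\rho[\mathbf V(\pi)]\le\alpha+\varepsilon$ for every fairness measure.*

Feedback from the state counts, which Tu et al. (2026) use, can thus be worth the entire factor $1/\alpha$. Corollary 1 says that this gain cannot always be obtained efficiently. Theorem 2 is proved in B.4.

## 4 A Population That Audits Its Planner

We build a participant whose state machine checks a proof supplied by the planner. The proof refers to earlier coins. The participant has too little memory to retain them, so it must rely on the planner's account.

The coins determine a low-degree polynomial $g$, and each participant computes one value $g(z)$ for itself. The planner later declares a polynomial $\tilde g$ to each participant. The checks ensure that a proof of a false statement almost always forces $\tilde g\ne g$.

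An audit then runs through all low-degree polynomials $y$. A participant needs service when $y$ agrees with its own value but differs from the declaration. If the declarations are true, few participants need service at once, because distinct polynomials rarely agree. If they are false, everyone needs service at $y=g$. This remains true when different participants hear different lies, which is why a large population does not help.

### 4.1 The Shared Polynomial

Let $\varphi$ be a CNF formula with variables $x_1,\dots,x_m$, each occurring between one and three times. Number its literal occurrences $j=1,\dots,\ell$, clause by clause, and let $i(j)$ be the variable of occurrence $j$. Thus $m\le\ell$. Let $\#\varphi$ be the number of satisfying assignments. Fix $\eta\le1/2$ with $1/\eta$ an integer, and a prime $q\ge8\ell/\eta$.

For $e\in\mathbb F_q^\ell$, put $\lambda_j(e)=e_j$ if occurrence $j$ is positive and $\lambda_j(e)=1-e_j$ otherwise. Define

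$$\widehat P(e)=\prod_{\text{clauses }C}\Big(1-\prod_{j\in C}\big(1-\lambda_j(e)\big)\Big),\qquad P(x)=\widehat P(x_{i(1)},\dots,x_{i(\ell)}).$$

The polynomial $P$ has degree at most three in each variable, and $\sum_{x\in\{0,1\}^m}P(x)=\#\varphi$ in $\mathbb F_q$.

Let $D=\lceil\sqrt\ell\,\rceil$. Place the occurrences in distinct cells $(\mathrm{row}(j),\mathrm{col}(j))$ of a $D\times D$ array. Let $\Lambda_1,\dots,\Lambda_D$ be the Lagrange polynomials of degree $D-1$ for the points $1,\dots,D\in\mathbb F_q$.

The coins will supply challenges $\xi_1,\dots,\xi_m$ and $\zeta_1,\dots,\zeta_\ell$ in $\mathbb F_q$. For each column $v\in[D]$, set

$$X_v(Z)=\sum_{j:\,\mathrm{col}(j)=v}\Lambda_{\mathrm{row}(j)}(Z)\,\xi_{i(j)},\qquad Y_v(Z)=\sum_{j:\,\mathrm{col}(j)=v}\Lambda_{\mathrm{row}(j)}(Z)\,\zeta_j,$$

and define

$$g(Z)=\sum_{v=1}^DX_v(Z)Y_v(Z).$$

Then $g$ belongs to the set $\mathcal Y$ of polynomials over $\mathbb F_q$ of degree at most $2D-2$. For $u\in[D]$, the product $X_v(u)Y_v(u)$ equals $\xi_{i(j)}\zeta_j$ if cell $(u,v)$ holds $j$, and zero if the cell is empty. Hence

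$$\sum_{u=1}^Dg(u)=\sum_{j=1}^\ell\xi_{i(j)}\zeta_j. \tag{2}$$

This encoding of an inner product is due to Aaronson and Wigderson (2009).

### 4.2 The Participant's State Machine

A participant's state contains a clock, so all participants execute each instruction in the same periods. There are three primitive operations.

- **Enrol.** This takes $q$ periods, indexed by $\mathbb F_q$. The participant's *label* $z$ is the index of the first of these periods in which it is served, or 0 if there is none.
- **Receive a field element.** This takes $q^2$ periods, indexed by $\mathbb F_q^2$. A participant with label $z$ receives the first $e$ such that it is served in period $(z,e)$, or 0 if there is none.
- **Read a challenge.** This takes $\kappa=\lfloor\log_2q\rfloor$ periods. Whatever its actions, the participant reads the $\kappa$ coins as an element of $\Xi=\{0,\dots,2^\kappa-1\}\subseteq\mathbb F_q$.

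Challenges are common to all participants and uniform on $\Xi$, where $|\Xi|>q/2$. Received elements may differ between participants.

**Algorithm 1: Program of one participant.** A failed requirement sends the participant to an absorbing *dropped* state.

1. **Enrolment.** Obtain a label $z$. Set $\sigma\leftarrow0$ and $F\leftarrow0$.
2. **Sum-check.** For $i=1,\dots,m$:
   - receive the four coefficients of a polynomial $h_i$ of degree at most three;
   - require $h_i(0)+h_i(1)=\sigma$;
   - read $\xi_i$, set $\sigma\leftarrow h_i(\xi_i)$, and add the terms containing $\xi_i$ to $X_1(z),\dots,X_D(z)$.
3. **Replay.** For $j=1,\dots,\ell$:
   - receive $e_j$;
   - read $\zeta_j$, set $F\leftarrow F+e_j\zeta_j$, and add the term containing $\zeta_j$ to $Y_{\mathrm{col}(j)}(z)$.

   Then require $\widehat P(e)=\sigma$, and compute $w=\sum_vX_v(z)Y_v(z)=g(z)$.
4. **Declaration.** Receive the coefficients of $\tilde g\in\mathcal Y$. Require $\sum_{u=1}^D\tilde g(u)=F$.
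5. **Audit.** Spend one period on each $y\in\mathcal Y$, in a fixed order. The participant is *summoned* if $y(z)=w$ and $y\ne\tilde g$. Require service in every period in which it is summoned.
6. **Payment.** Enter an absorbing *paid* state.

The paid state yields reward 1 per period under either action. All other states yield 0. Let $T$ be the duration of steps 1–5, and set $\gamma=1-\eta/T$. A paid participant has return $\gamma^T\in[1-\eta,1]$, and a dropped participant has return 0.

**Lemma 2 (Size, completeness and soundness).** *Algorithm 1 defines a coin-driven restless bandit with $q\le S$ and $S/(1-\gamma)\le q^{O(D)}$. Its tables do not depend on $N$ and can be computed in time $q^{O(D)}$. Moreover:*

1. *If $q$ divides $\#\varphi$ and $N\ge q$, some policy gets every participant paid on every sample path while serving at most $\eta N$ participants per period.*
2. *If $q$ does not divide $\#\varphi$, the following holds for every $N$, every $\beta$, and every policy with budget $\beta N$. There is a random set of participants, of expected size at most $\eta N$, outside which at most $\beta N$ participants are paid.*

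The proof is in Companion C.

**Remark 1.** The coin can also act through budgets alone, as demand does in the taxi model of Tu et al. (2026). Let each action carry a bit that replaces the coin in the participant's kernel. Choosing bit $b$ uses one unit of an extra resource, whose budget is $N$ if $s^0=b$ and 0 otherwise. Add a free action that drops any participant not yet paid. Lemma 2 still holds. The guaranteed share is now zero, and under randomized ETH no fast planner has a positive constant ratio on this class.

## 5 Conclusion

For fair WCMDPs with an exogenous major state, nonnegative rewards, free idling and a fixed share $\alpha$, the best polynomial-time ratio for large populations is $\alpha$ under randomized ETH. The threshold does not depend on the fairness measure or on whether the participants are identical. For local policies with polynomially many memory states, it holds unconditionally.

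A better guarantee must therefore use structure beyond symmetry and weak coupling. Our instances combine a long horizon, exact retention of common information, and irreversible losses after one missed service. We make no claim about particular calibrated applications. One natural open case has a major state that affects only the budgets, with every budget bounded away from zero. Participants then cannot read the coin reliably, and Remark 1 no longer applies.

## References

Aaronson, S., Impagliazzo, R., and Moshkovitz, D. (2014). AM with multiple Merlins. *CCC*.

Aaronson, S. and Wigderson, A. (2009). Algebrization: A new barrier in complexity theory. *ACM Transactions on Computation Theory*, 1(1).

Abboud, A., Rubinstein, A., and Williams, R. (2017). Distributed PCP theorems for hardness of approximation in P. *FOCS*.

Adelman, D. and Mersereau, A. J. (2008). Relaxations of weakly coupled stochastic dynamic programs. *Operations Research*, 56(3).

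Blum, M., Evans, W., Gemmell, P., Kannan, S., and Naor, M. (1994). Checking the correctness of memories. *Algorithmica*, 12.

Brown, D. B. and Zhang, J. (2022). Dynamic programs with shared resources and signals: Dynamic fluid policies and asymptotic optimality. *Operations Research*, 70(5).

Cetin, S., Chen, Y., and Goldberg, D. A. (2025). Online stochastic packing and combinatorial allocation with general correlations. arXiv:2508.13458.

Chakrabarti, A., Cormode, G., McGregor, A., and Thaler, J. (2014). Annotations in data streams. *ACM Transactions on Algorithms*, 11(1).

Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity. *SIAM Journal on Computing*, 17(2).

Condon, A., Feigenbaum, J., Lund, C., and Shor, P. (1997). Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing*, 26(2).

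Cui, K., Fabian, C., Tahir, A., and Koeppl, H. (2024). Major-minor mean field multi-agent reinforcement learning. *ICML*.

Dyer, M. and Stougie, L. (2006). Computational complexity of stochastic programming problems. *Mathematical Programming*, 106.

Fan, Z., Peng, N., Tian, M., and Fain, B. (2023). Welfare and fairness in multi-objective reinforcement learning. *AAMAS*.

Gast, N., Gaujal, B., and Yan, C. (2022). Reoptimization nearly solves weakly coupled Markov decision processes. arXiv:2211.01961.

Guha, S., Munagala, K., and Shi, P. (2010). Approximation algorithms for restless bandit problems. *Journal of the ACM*, 58(1).

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4).

Hawkins, J. T. (2003). *A Lagrangian Decomposition Approach to Weakly Coupled Dynamic Optimization Problems and Its Applications*. PhD thesis, MIT.

Hong, Y., Zhang, X., Xie, Q., Chen, Y., and Wang, W. (2026). Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs. arXiv:2609.38132.

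Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2).

Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4).

Lund, C., Fortnow, L., Karloff, H., and Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*, 39(4).

Papadimitriou, C. H. and Tsitsiklis, J. N. (1999). The complexity of optimal queuing network control. *Mathematics of Operations Research*, 24(2).

Puterman, M. L. (2005). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Tovey, C. A. (1984). A simplified NP-complete satisfiability problem. *Discrete Applied Mathematics*, 8(1).

Tu, X., Adulyasak, Y., Akbarzadeh, N., and Delage, E. (2025). Fair resource allocation in weakly coupled Markov decision processes. *AISTATS*. arXiv:2411.09804.

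Tu, X., Adulyasak, Y., and Delage, E. (2026). Fair policy optimization in major-minor weakly coupled Markov decision processes. arXiv:2609.36174.

Weber, R. R. and Weiss, G. (1990). On an index policy for restless bandits. *Journal of Applied Probability*, 27(3).

Whittle, P. (1988). Restless bandits: Activity allocation in a changing world. *Journal of Applied Probability*, 25(A).

Williams, R. (2016). Strong ETH breaks with Merlin and Arthur: Short non-interactive proofs of batch evaluation. *CCC*.

Zhang, X. and Frazier, P. I. (2022). Near-optimality for infinite-horizon restless bandits with many arms. arXiv:2203.15853.

# Electronic Companions

## A Literature Review

**Weakly coupled MDPs.** The large-population theory goes back to Whittle (1988) and Weber and Weiss (1990). Later guarantees cover finite horizons (Gast et al., 2022), discounting (Zhang and Frazier, 2022) and average reward (Hong et al., 2026). These models have no common shock. Example 1 is a simple instance of this theory and is not new.

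**Major states and fairness.** Brown and Zhang (2022) obtain asymptotic optimality with shared signals, using multipliers that depend on the signal history. Cui et al. (2024) approximate finite major-minor systems by mean-field control. These results concern the quality of a limiting model, whereas ours concern the cost of computing a good policy. Cetin et al. (2025) give efficient algorithms for correlated online packing with sparse columns. Our participants need service in very many periods, so that sparsity is absent. The fairness axioms and the upper bound in (1) come from Tu et al. (2025, 2026).

**Hardness of stochastic control.** Papadimitriou and Tsitsiklis (1999) prove PSPACE-hardness for restless bandits. Guha et al. (2010) give approximation algorithms for special classes and further hardness results. These hardness proofs coordinate individual distinct arms, and Example 1 shows that a constant additive gap cannot survive replication of the arms and the budget. Dyer and Stougie (2006) prove PSPACE-hardness for multistage programs with decision-dependent probabilities. Condon et al. (1997) use proof systems to derive inapproximability for stochastic problems. Corollary 1 is an approximation-resistance result in the spirit of Håstad (2001), with the lottery in the role of the random assignment.

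**Sources of the techniques.** Step 2 of Algorithm 1 is the sum-check protocol of Lund et al. (1992). Checking recalled data by a fingerprint is familiar from memory checking (Blum et al., 1994). The polynomial $g$ comes from Aaronson and Wigderson (2009), and Chakrabarti et al. (2014) evaluate it on a stream. Abboud et al. (2017) use the same protocol for hardness of approximation, and Aaronson et al. (2014) derive quasi-polynomial lower bounds from reductions of similar size.

The streaming protocols keep the evaluation point secret from the prover. That is impossible here, because the planner sees every state. Our audit replaces secrecy by congestion: the population holds all the evaluation points, and a single budget constraint detects all false declarations at once. This is what produces the exact ratio.

## B Proofs of Section 3

### B.1 Proof of Lemma 1

Only winners consume resources, and each consumes at most one unit of each. The lottery is therefore feasible.

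Let $W^n$ be the optimal normalized value of the unconstrained MDP with state $(s^0,s^n)$. An optimal policy for this MDP is computable by linear programming. Since the major state is exogenous, the pair $(s^0_t,s^n_t)$ follows the kernel of this MDP under every joint policy, even conditionally on the full history. Hence $V^n(\pi)\le W^n$ for every $\pi$, and monotonicity gives $\mathrm{OPT}_\rho\le\rho[\mathbf W]$.

Each participant wins with probability $\alpha_N=\lfloor\alpha N\rfloor/N$. Rewards are nonnegative, so its value under the lottery is at least $\alpha_NW^n$. Monotonicity, concavity and $\rho[\mathbf 0]=0$ now give

$$\rho[\mathbf V(\text{lottery})]\ge\rho[\alpha_N\mathbf W]\ge\alpha_N\rho[\mathbf W]\ge\alpha_N\mathrm{OPT}_\rho.\qquad\square$$

### B.2 Proof of Theorem 1

Fix $\eta\le\min\{\alpha,\varepsilon\}$ with $1/\eta$ an integer. Given $\varphi$, take the first $m+1$ primes that are at least $8\ell/\eta$. By Chebyshev's estimates, they are bounded by a polynomial in $\ell$. For each such prime $q$, build the bandit of Lemma 2 with $N=(S/(1-\gamma))^c\ge q$.

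Each instance has size and construction time $q^{O(D)}=2^{O(\sqrt\ell\log\ell)}$. Therefore

$$\Big(\frac{\log L}{\log\log L}\Big)^2=O(\ell),$$

and a fast algorithm runs on it in time $2^{o(\ell)}$.

If $q$ divides $\#\varphi$, Lemma 2(1) puts the instance in case 1. Otherwise, Lemma 2(2) bounds the expected paid fraction by $\beta+\eta$. Returns are at most 1 for paid participants and 0 for the others, so the instance is in case 2.

If $\varphi$ is unsatisfiable, all $m+1$ instances are in case 1. If it is satisfiable, then $1\le\#\varphi\le2^m$. This number has at most $m$ distinct prime divisors, so some instance is in case 2. A fast distinguishing algorithm would thus decide satisfiability in time $2^{o(\ell)}$, contrary to ETH. $\square$

### B.3 Proofs of Corollaries 1–3

We use the $m+1$ instances of B.2, with a constant $\eta\le\alpha$ chosen below. Since $T\le L$, one run of a fast planner through period $T$ can be simulated in time $2^{o(\ell)}$. Consider any statistic of a run with values in $[0,1]$. By Hoeffding's inequality, $O(\log\ell)$ runs per instance estimate its mean to any fixed accuracy, on all instances at once, with probability at least $2/3$.

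It therefore suffices to find a statistic whose mean separates $q\mid\#\varphi$ from $q\nmid\#\varphi$ by a constant.

*Corollary 1.* Part 1 is the case $\beta=\alpha$ of part 2. We may decrease $\varepsilon$ so that $\beta+\varepsilon\le1$. Take $\eta\le\varepsilon/4$, and use the paid fraction as the statistic.

If $q\mid\#\varphi$, the optimal welfare under budget $\alpha N$ is at least $1-\eta$. By (1), the planner's expected paid fraction is then at least

$$\bar V(\pi)\ge\rho[\mathbf V(\pi)]\ge(\beta+\varepsilon)(1-\eta)\ge\beta+3\varepsilon/4.$$

If $q\nmid\#\varphi$, it is at most $\beta+\varepsilon/4$. This separation contradicts randomized ETH.

*Corollary 2.* Use the indicator that everyone is paid. If $q\mid\#\varphi$, its mean is at least $\mathbb E[\min_nR^n]\ge\theta(1-\eta)$. If $q\nmid\#\varphi$, paying everyone requires the random set in Lemma 2(2) to have at least $(1-\alpha)N$ members. By Markov's inequality, this has probability at most $\eta/(1-\alpha)$. A sufficiently small constant $\eta$ separates these bounds.

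*Corollary 3.* Choose $\eta$ as for Corollary 1, with $\beta=\alpha$. Merlin sends one circuit for each instance. Arthur simulates it, idling everyone whenever it proposes an infeasible action. He accepts if every estimated paid fraction exceeds $\alpha+\varepsilon/2$.

If $\varphi$ is unsatisfiable, the assumed circuits make him accept with probability at least $2/3$. If it is satisfiable, Lemma 2(2) applies to one instance for every circuit, so he rejects with probability at least $2/3$. The total time is $L^{O(1)}=2^{O(\sqrt\ell\log\ell)}$. $\square$

### B.4 Proof of Theorem 2

We need a standard bound on inner products (see Chor and Goldreich, 1988), and include its proof.

**Lemma 3.** *Let $\xi,\zeta$ be independent and uniform on $\mathbb F_q^\ell$. If $\psi(\xi)$ takes at most $B$ values, then every function $f$ satisfies*

$$\Pr\big[f(\psi(\xi),\zeta)=\langle\xi,\zeta\rangle\big]\le\frac1q+\sqrt{B/q^\ell}.$$

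*Proof.* The probability is the average of $\mathbb E\,\chi(\langle\xi,\zeta\rangle-f)$ over the $q$ additive characters $\chi$. The trivial character contributes $1/q$. Let $A_1,\dots,A_B$ be the level sets of $\psi$. For nontrivial $\chi$, Cauchy–Schwarz and orthogonality give

$$\big|\mathbb E\,\chi(\langle\xi,\zeta\rangle-f)\big|\le q^{-\ell}\sum_b\mathbb E_\zeta\Big|\sum_{\xi\in A_b}\chi(\langle\xi,\zeta\rangle)\Big|\le q^{-\ell}\sum_b\sqrt{|A_b|}\le\sqrt{B/q^\ell}.\quad\square$$

*The instance.* Fix $\eta\le\min\{\alpha,\varepsilon,1/2\}$ with $1/\eta$ an integer. For a large integer $D$, let $q$ be the least power of two that is at least $4D/\eta$. Use the construction of Section 4 with these changes:

- Set $m=\ell=D^2$ and $i(j)=j$. No formula is used.
- Identify the points $1,\dots,D$ with any $D$ distinct elements of $\mathbb F_q$. Each challenge uses $\log_2q$ coins and is uniform on $\mathbb F_q$.
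- In steps 2 and 3, keep only the reading of challenges and the computation of $w=g(z)$. Delete the requirement in step 4.
- Service consumes the resource only in the audit states. The budget is $\alpha N$.

The count of states in Companion C gives $2^D\le S\le q^{CD}$ for an absolute constant $C$, and also $S\ge q$.

*Part 1.* Spread the participants as evenly as possible over the $q$ labels. During step 4, the count state displays the pair $(z,g(z))$ for every $z$. Since $q\ge2D-1$, the policy can interpolate $g$ and declare it.

During the audit, serve exactly the summoned participants. Nobody is summoned at $y=g$. At any other $y$, at most $(2D-2)\lceil N/q\rceil\le4DN/q\le\alpha N$ are summoned. Everyone is paid and receives at least $1-\eta$. The policy runs in polynomial time, and it is stationary because the clock is part of the state.

*Part 2.* Before the audit, all proposals are feasible, so the coordinator cannot intervene. Fix a participant. Condition on the seed and on all coins other than those forming $\xi$ and $\zeta$.

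Just after $\xi$ is read, the participant's state and memory form a function of $\xi$ with at most $SM$ values. Its declaration $\tilde g$ is a function of this pair and $\zeta$. By (2), the event $\tilde g=g$ implies $\sum_u\tilde g(u)=\langle\xi,\zeta\rangle$. If $M\le q^{D^2/2}$ and $D$ is large, Lemma 3 gives

$$\Pr[\tilde g=g]\le\frac1q+q^{(CD-D^2/2)/2}\le\eta.$$

Every paid participant with $\tilde g\ne g$ was served in the audit period $y=g$. Hence $\bar V(\pi)\le\alpha+\eta$, and (1) gives the welfare bound.

Finally, $\log q=O(\log D)=O(\log\log S)$ and $D\ge\log S/(C\log q)$. Thus, for some $\delta>0$,

$$q^{D^2/2}\ge S^{D/(2C)}\ge S^{\delta\log S/\log\log S}.\qquad\square$$

## C Proof of Section 4

We prove the three assertions of Lemma 2 in turn.

*Size.* Steps 1–5 last

$$T=q+(4m+\ell+2D-1)q^2+(m+\ell)\kappa+q^{2D-1}$$

periods. Since $m\le\ell\le q$, we have $q\le T\le q^{O(D)}$.

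Besides the clock, the participant stores the $2D$ values $X_v(z),Y_v(z)$, the $2D-1$ coefficients of $\tilde g$, and a constant number of other field elements and flags. It discards each $h_i$ after use. It does not store the vector $e$: the occurrences arrive clause by clause, so two running products suffice to evaluate $\widehat P(e)$.

The states are all combinations of a clock value and register contents, together with the two absorbing states. Hence $T\le S\le q^{O(D)}$, and $1/(1-\gamma)=T/\eta\le q^{O(D)}$. Each transition is a deterministic function of the state, action and coin, computable in time polynomial in $q$.

*Completeness.* Suppose $q\mid\#\varphi$ and $N\ge q$. Enrol at most $\lceil N/q\rceil\le2N/q$ participants under each label. Define

$$h_i^*(X)=\sum_{x_{i+1},\dots,x_m\in\{0,1\}}P(\xi_1,\dots,\xi_{i-1},X,x_{i+1},\dots,x_m).$$

Send every participant $h_i=h_i^*$, $e_j=\xi_{i(j)}$ and $\tilde g=g$. Each message depends only on coins already revealed. In each period of enrolment or message transmission, participants of at most one label are served.

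We have $h_1^*(0)+h_1^*(1)=\#\varphi=0$ in $\mathbb F_q$, and $h_i^*(0)+h_i^*(1)=h_{i-1}^*(\xi_{i-1})$ for $i>1$. So step 2 succeeds and ends with $\sigma=P(\xi)=\widehat P(e)$. Step 3 therefore succeeds, and step 4 succeeds by (2).

In the audit, serve exactly the summoned participants. Nobody is summoned when $y=g$. When $y\ne g$, the label of each summoned participant is a root of the nonzero polynomial $y-g$, which has at most $2D-2$ roots. In every period, the number served is thus at most

$$2D\cdot\frac{2N}{q}\le\frac{4\ell N}{q}\le\eta N.$$

Everyone is paid.

*Soundness.* Suppose $q\nmid\#\varphi$, and fix any policy with budget $\beta N$. Call a participant *lucky* if it reaches the audit with $\tilde g=g$. The lucky participants form the random set in the lemma.

The polynomial $g$ depends only on the coins, so it is the same for all participants. Consider the audit period $y=g$. A participant that is eventually paid and is not lucky has $w=g(z)$ and $\tilde g\ne g$. It is summoned in this period and must be served. Hence at most $\beta N$ such participants exist on any sample path.

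It remains to show that a fixed participant is lucky with probability at most $\eta$. Define its messages from its action sequence even if it has been dropped. Consider the events

$$A_i=\big\{h_i\ne h_i^*\ \text{ and }\ h_i(\xi_i)=h_i^*(\xi_i)\big\},\qquad i\in[m],$$

$$B_j=\Big\{e_j\ne\xi_{i(j)}\ \text{ and }\ \sum_{j'\le j}(e_{j'}-\xi_{i(j')})\zeta_{j'}=0\Big\},\qquad j\in[\ell].$$

Condition on the history of the whole system before the first coin of $\xi_i$ is revealed. This fixes $h_i$ and $h_i^*$, both of degree at most three, while $\xi_i$ remains uniform on $\Xi$. So $\Pr[A_i]\le3/|\Xi|$.Likewise, the history before the first coin of $\zeta_j$ fixes every quantity in $B_j$ except $\zeta_j$. At most one value of $\zeta_j$ makes the event occur. So $\Pr[B_j]\le1/|\Xi|$.

Now suppose that the participant is lucky. Step 4 and (2) give

$$\sum_{j=1}^\ell(e_j-\xi_{i(j)})\zeta_j=0.$$

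If $e_j\ne\xi_{i(j)}$ for some $j$, then $B_j$ occurs for the largest such $j$.

Otherwise, put $\sigma_0=0$ and $\sigma_0^*=\#\varphi$. For $i\ge1$, put $\sigma_i=h_i(\xi_i)$ and $\sigma_i^*=h_i^*(\xi_i)$. We have $\sigma_0\ne\sigma_0^*$ in $\mathbb F_q$, whereas step 3 gives $\sigma_m=\widehat P(e)=P(\xi)=\sigma_m^*$. Choose $i$ with $\sigma_{i-1}\ne\sigma_{i-1}^*$ and $\sigma_i=\sigma_i^*$. Since step 2 succeeded,

$$h_i(0)+h_i(1)=\sigma_{i-1}\ne\sigma_{i-1}^*=h_i^*(0)+h_i^*(1).$$

Thus $h_i\ne h_i^*$, and $A_i$ occurs. A union bound gives

$$\Pr[\text{lucky}]\le\frac{3m+\ell}{|\Xi|}\le\frac{8\ell}{q}\le\eta.\qquad\square$$
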